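\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lag}{\mathcal{L}}

\title{An interior-point relaxation method with global and superlinear convergence
for analytic nonlinear programs without regularity conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present an interior-point relaxation method for nonconvex programs with equality, inequality and semidefinite constraints. Its fast convergence needs no constraint qualification, strict complementarity, second-order sufficient condition or error bound, and the limit need not be isolated or have Lagrange multipliers. We assume that the data are real analytic, that the objective is not constant, and that a mild growth condition holds. For almost every starting point, if the iterates are bounded, they converge Q-superlinearly to a Fritz John point or to an infeasible stationary point. After finitely many iterations, each iteration evaluates the data and their first two derivatives once and solves one linear system. Accuracy $\varepsilon$ therefore costs $O(\log\log(1/\varepsilon))$ evaluations and linear systems, with constants depending on the problem and the starting point. A variant that eventually uses one factorization and a fixed number of gradients per iteration converges Q-quadratically. Boundedness is automatic if the constraint violation is coercive, and for convex programs that have a KKT point or a nonempty bounded solution set. The analysis is asymptotic and in exact arithmetic. Analyticity cannot be weakened to infinite differentiability, for this method or any other based on derivative evaluations.
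\end{abstract}

\section{Introduction}

This paper concerns the nonlinear program
\begin{equation}\label{prob}
\min\ f(x)\qquad\text{s.t.}\qquad h(x)=0,\quad g(x)\succeq 0,
\end{equation}
where $f:\R^n\to\R$, $h:\R^n\to\R^{m_e}$, and $g$ maps $\R^n$ to the symmetric matrices of order $m$. A diagonal $g$ gives ordinary inequality constraints, and affine data give a semidefinite program. Either kind of constraint may be absent.

Two things are asked of a method for \eqref{prob}. It should not jam at a point with no stationarity property, as many line-search interior-point methods do on an example of W\"achter and Biegler \cite{WB}, and it should converge rapidly at the end. Liu and Dai \cite{LD} and Liu, Dai and Huang \cite{LDH} approached these goals through a relaxation of the logarithmic barrier under which no iterate has to be interior. The quadratic convergence theorem of \cite{LDH} rests on three classical regularity conditions: a linear independence condition, strict complementarity, and the second-order sufficient condition. The same relaxation has since led to a polynomial smoothing Newton method for symmetric cone programs \cite{DDLZ}.

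Much work has gone into weakening these conditions. Stabilized Newton and SQP methods need only the second-order sufficient condition, provided that the dual iterate comes close to a multiplier at which it holds \cite{FS,GKR,Wri}. The LP-Newton method needs a Lipschitzian error bound \cite{FFH}. Such conditions fail at critical multipliers, which tend to attract Newton iterates \cite{IS}. Anitescu \cite{Ani} obtained superlinear convergence from the Mangasarian--Fromovitz condition and quadratic growth, using nonconvex quadratically constrained subproblems. Fast convergence to an infeasible stationary point has been proved under analogues of the classical conditions \cite{BCW,BCN,DLS}. For semidefinite constraints, the usual theorems assume strict complementarity \cite{LSZ}, nondegeneracy \cite{CS}, or weakened second-order conditions and constraint qualifications \cite{FDL}. Arguments based on the \L ojasiewicz inequality avoid second-order conditions, but give linear or sublinear rates \cite{BP}. A generic perturbation of the data restores regularity \cite{DIL}, but changes the problem.

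In this paper we show that, for analytic data, superlinear convergence requires none of these conditions. Our method follows the local minimizers of a relaxed barrier function with a parameter $t\downarrow0$ and a proximal term centered at the starting point $x_0$. A regular iteration extrapolates the recent iterates and takes one Newton step. If a test fails, the method restarts with a trust-region minimization. Suppose that $f$ is not constant and that the growth condition in Assumption \ref{ass} holds. We prove that, for almost every $x_0$, if the restart points are bounded, then there are only finitely many restarts and
\[
\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^{\omega})\qquad\text{for some }\omega>1
\]
(Theorem \ref{main}). The limit $x^*$ is a Fritz John point or an infeasible stationary point of the unperturbed problem \eqref{prob}. If it is feasible and the constraints satisfy a local error bound, it is a KKT point. The order $\omega$ depends on the problem and on $x_0$. A variant which reuses each factorization attains $\omega=2$ (Theorem \ref{quad}). Complementarity constraints, nonisolated solutions, infeasible problems, and semidefinite programs without strictly complementary solutions are all allowed. As far as we know, the result is new even for unconstrained minimization. It does not contain the theorems cited above, which need much less smoothness.

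Several ingredients are known. Extrapolation of barrier trajectories goes back to Fiacco and McCormick \cite{FM}, and the use of a generic starting point to the probability-one homotopies of \cite{CMY}. Extrapolation in a fractional power of the parameter, with a denominator found by trial, is the power series endgame of Morgan, Sommese and Wampler \cite{MSW}. Stoer, Wechs and Mizuno \cite{SWM} used the square root of the parameter for degenerate linear complementarity problems. Basu and Mohammad-Nezhad \cite{BM1,BM2} studied analytic reparametrizations of central paths in semidefinite and polynomial optimization. Deflation \cite{HW,LVZ} is another way to compute singular zeros quickly; it is local, and uses higher derivatives and rank decisions. We add two facts. First, for almost every $x_0$, the Newton matrix along a bounded path has condition number $O(t^{-2})$, however degenerate the problem is. Second, this bound lets a single Newton step repair the errors of extrapolation while $t$ decreases superlinearly.

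Section 2 introduces the subproblem and describes its solution curves, and section 3 states the method. Global and local convergence are proved in sections 4 and 5. Section 6 treats the W\"achter--Biegler problem and shows that $C^\infty$ data do not suffice. Section 7 concludes.

We use the Euclidean norm for vectors, the Frobenius norm for values of $g$ and their multipliers, and the operator norm for derivatives. The open ball of radius $r$ about the origin is $\B_r$. A symmetric matrix is written $W=W_+-W_-$ with $W_\pm\succeq0$ and $W_+W_-=0$. The adjoint of $g'(x)$ is $g'(x)^*$. The Lagrangian and the constraint violation are
\[
\Lag(x,\lambda,s)=f(x)-\lambda^Th(x)-\langle s,g(x)\rangle,\qquad
v(x)=\tfrac12\|h(x)\|^2+\tfrac12\|g(x)_-\|^2 .
\]
Recall that $\nabla v=\nabla h\,h-g'^*g_-$. We call \eqref{prob} convex if $f$ is convex, $h$ is affine, and $g$ is concave in the semidefinite order.

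\section{A relaxation subproblem and its solution curves}

The following assumption is in force in sections 2--5.

\begin{ass}\label{ass}\ \\
(1) The functions $f$, $h$ and $g$ are real analytic on $\R^n$, and $f$ is not constant.\\
(2) For some $c>0$ and all $x$, $f(x)\ge-c(1+\|x\|)$ and $g(x)\preceq e^{c(1+\|x\|)}I$.
\end{ass}

Condition (2) holds for every convex program. It can always be arranged by replacing $f$ with $e^f$ and $g$ with $g(I+g^2)^{-1/2}$, which changes neither the feasible set nor the local minimizers.

For $t>0$ define
\[
z(x,t)=\tfrac12\Big(\big(g(x)^2+4t^2I\big)^{1/2}+g(x)\Big),\qquad
y(x,t)=\tfrac12\Big(\big(g(x)^2+4t^2I\big)^{1/2}-g(x)\Big).
\]
These are matrix versions of the functions $z$ and $y$ of \cite{LDH}, with barrier parameter $t$, penalty parameter $1/t$ and zero multiplier estimate. Our subproblem is the unconstrained minimization of
\begin{equation}\label{Psi}
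\Psi(x,t)=tf(x)+\tfrac12\|h(x)\|^2+\tfrac12\|y(x,t)\|^2-t^2\ln\det z(x,t)+\tfrac12t^2\|x-x_0\|^2 .
\end{equation}
Write $R=\nabla_x\Psi$ and $H=\nabla_x^2\Psi$.

\begin{lem}\label{basic}\ \\
(1) $z\succ0$, $y\succ0$, $z-y=g$, $zy=t^2I$, and $0\preceq y-g_-=z-g_+\preceq tI$.\\
(2) $R(x,t)=t\nabla f(x)+\nabla h(x)h(x)-g'(x)^*y(x,t)+t^2(x-x_0)$.\\
(3) For each $r$ there is an $L$ such that $\|H\|\le L$ and $\|D_{(x,t)}H\|\le L/t$ on $\B_r\times(0,1]$.\\
(4) Each $\Psi(\cdot,t)$ is coercive. There is a $C$ such that $\Psi(x,t)\ge v(x)-C$ and $\Psi(x_0,t)\le C$ for all $x$ and all $t\in(0,1]$.
\end{lem}

\begin{proof}
Part (1) is checked on the eigenvalues of $g$. The third and fourth terms of \eqref{Psi} form the Moreau envelope
\begin{equation}\label{env}
\min_{Z\succ0}\ \big\{-t^2\ln\det Z+\tfrac12\|Z-W\|^2\big\}
\end{equation}
at $W=g(x)$. The minimizer is $z$, so the gradient in $W$ is $W-z=-y$. This gives (2).

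For (3), differentiate $S=(W^2+4t^2I)^{1/2}$ along a line in $(W,t)$:
\[
S\dot S+\dot SS=W\dot W+\dot WW+8t\dot tI,\qquad
S\ddot S+\ddot SS=2\dot W^2+8\dot t^2I-2\dot S^2 .
\]
In a basis that diagonalizes $W$, we have $S_{ii}+S_{jj}\ge\max\{|W_{ii}|+|W_{jj}|,4t\}$. Hence the first derivatives of $S$ are $O(1)$ and its second derivatives are $O(1/t)$. Now apply the chain rule to (2).

Part (1) and Assumption \ref{ass}(2) give a constant $c'$ such that, for $t\le1$,
\[
\Psi(x,t)\ge v(x)-c't(1+\|x-x_0\|)+\tfrac12t^2\|x-x_0\|^2\ge v(x)-c'-\tfrac12c'^2 .
\]
The first inequality also gives coercivity; for $t>1$ it holds with $c'$ depending on $t$. Finally, $-t^2\ln\det z=t^2\ln\det y-2mt^2\ln t$ is bounded above at $x_0$ for $t\le1$.
\end{proof}

With the multiplier estimates $\lambda=-h/t$ and $s=y/t$, Lemma \ref{basic} yields
\begin{equation}\label{kkt}
\nabla_x\Lag(x,\lambda,s)=R/t-t(x-x_0),\qquad h+t\lambda=0,\qquad g+ts=z,\qquad zs=tI .
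\end{equation}

To describe the zeros of $R$ we use the globally subanalytic sets and maps, which we call \emph{definable}. They include the semialgebraic ones and the restrictions of our data and their derivatives to balls. We need three facts. For the first two see \cite{DM}. The third is Paw\l ucki's Puiseux theorem with parameters \cite{Paw}.
\begin{itemize}
\item[(F1)] Definability is preserved by first-order formulas, and definable maps do not raise dimension. A definable subset of $\R^n$ with empty interior has dimension less than $n$ and measure zero.
\item[(F2)] Finitely many definable sets admit a compatible decomposition of the ambient space into finitely many cylindrically arranged analytic cells.
\item[(F3)] Let $D=\{(a,t):a\in U,\ 0<t<\zeta(a)\}$ be a bounded open analytic cell, and let $\Xi$ be a bounded definable analytic map on $D$. There are an integer $p\ge1$ and a definable set $U'\subset U$ with empty interior such that $(a,\tau)\mapsto\Xi(a,\tau^p)$ extends analytically to a neighborhood of each point of $(U\setminus U')\times\{0\}$.
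\end{itemize}
Without parameters, (F2) and (F3) say that a bounded definable function of $t$ is a convergent power series in some $t^{1/p}$ for small $t>0$.

In the next theorem the exponent $2$ does not depend on the problem.

\begin{thm}\label{curves}
There is a set $\E\subset\R^n$ of measure zero such that the following hold for $x_0\notin\E$.\\
(1) If $t$ is a power of $1/2$, then $H(x,t)$ is nonsingular at every zero $x$ of $R(\cdot,t)$.\\
(2) For each integer $r>\|x_0\|$ there are $\epsilon\in(0,1)$, $M>0$, an integer $\bar p\ge1$, and a finite, possibly empty, family of curves $\xi:(0,\epsilon]\to\B_r$ with these properties.
\begin{itemize}
\item[(a)] $R(\xi(t),t)=0$ and $H(\xi(t),t)\succ0$.
\item[(b)] The map $\varphi(\tau)=\xi(\tau^{\bar p})$ extends analytically to a neighborhood of $[0,\epsilon^{1/\bar p}]$, and
\[
\varphi(\tau)=\varphi(0)+b\tau^\nu+O(\tau^{\nu+1})\quad\text{with } b\ne0,\quad 1\le\nu\le2\bar p .
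\]
\item[(c)] If $x\in\B_r$, $0<t\le\epsilon$, $\|R(x,t)\|\le\epsilon t^2$ and $H(x,t)\succ0$, then $H(x,t)\succeq M^{-1}t^2I$, and one of the curves satisfies $\|x-\xi(t)\|\le Mt^{-2}\|R(x,t)\|$.
\end{itemize}
\end{thm}

\begin{proof}
The map $A(x,t)=x+t^{-2}(t\nabla f+\nabla h\,h-g'^*y)$ does not depend on $x_0$, is definable on each $\B_r\times(0,1)$, and satisfies
\begin{equation}\label{anchor}
R(x,t)=t^2\big(A(x,t)-x_0\big),\qquad H(x,t)=t^2D_xA(x,t).
\end{equation}
We build $\E$ from countably many null sets. First include the critical values of the maps $A(\cdot,2^{-i})$, which are null by Sard's theorem. This gives (1).

Fix an integer $r$ and put
\[
Z=\{(a,t,x)\in\B_r\times(0,1)\times\B_r:\ A(x,t)=a\}.
\]
This set is parametrized by $(x,t)$, so $\dim Z\le n+1$. Take a cell decomposition, in the order $(a,t,x)$, compatible with $Z$ and with $\B_r\times(0,1)\times\R^n$. Include in $\E$ the cells of the $a$-space that are not open. Above each open cell $U\subset\B_r$ lies a cell $D=\{(a,t):a\in U,\ 0<t<\zeta(a)\}$. Since $\dim D=n+1$, the cells of $Z$ above $D$ are graphs of finitely many bounded analytic maps $\Xi:D\to\B_r$. Apply (F3) to each of them and include the sets $U'$ in $\E$.

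Now let $x_0\in U\setminus\E$, and let $\bar p$ be a common multiple of the integers given by (F3). For small $\epsilon$, all maps $\Phi(a,\tau)=\Xi(a,\tau^{\bar p})$ are analytic near the compact set
\[
K=\{(a,\tau):\ \|a-x_0\|\le\epsilon,\ 0\le\tau\le\epsilon^{1/\bar p}\},
\]
and $(a,\tau^{\bar p})\in D$ for all points of $K$ with $\tau>0$. Let $M$ bound every $\|D_a\Phi\|$ on $K$. Differentiating $A(\Phi(a,\tau),t)=a$ with respect to $a$, where $t=\tau^{\bar p}$, gives
\begin{equation}\label{inverse}
H(\Phi(a,\tau),t)\,D_a\Phi(a,\tau)=t^2I .
\end{equation}
Thus $\|H(\Phi(a,\tau),t)^{-1}\|\le Mt^{-2}$. In particular, the inertia of this matrix is constant on the connected set $K\cap\{\tau>0\}$. Keep those $\Phi$ for which it is positive definite, and put $\xi(t)=\Phi(x_0,t^{1/\bar p})$. Then (a) and the analyticity in (b) hold.

Let $(x,t)$ be as in (c) and put $a=A(x,t)$. By \eqref{anchor}, $\|a-x_0\|=t^{-2}\|R(x,t)\|\le\epsilon$. So $x=\Phi(a,t^{1/\bar p})$ for some $\Phi$, and this $\Phi$ was kept because $H(x,t)\succ0$. Both claims in (c) follow from \eqref{inverse} and $\|D_a\Phi\|\le M$.

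It remains to prove the expansion in (b). Let $P(x)$ be the orthogonal projector onto $\ker g(x)$. For fixed $x$ we have $y=g_-+tP+O(t^2)$, and hence
\[
t^2A(x,t)=\nabla v(x)+t\big(\nabla f(x)-g'(x)^*P(x)\big)+O(t^2).
\]
Let $Y$ be the definable set of $x\in\B_r$ at which $A(x,t)$ has a finite limit $A_0(x)$ as $t\downarrow0$. On $Y$ we have $\nabla f=g'^*P$. If $Y$ had interior points, it would contain an open set on which $g$ has constant rank. There $P$ is smooth, and differentiating $gP=0$ gives $P\,(g'(x)d)\,P=0$ for all $d$. So $g'^*P=0$ and $\nabla f=0$ on an open set, contrary to Assumption \ref{ass}(1). Therefore $A_0(Y)$ is null by (F1). We include it in $\E$ for every $r$.

For $x_0\notin\E$, \eqref{anchor} now shows that no point $x$ has $R(x,t)=o(t^2)$. On the other hand, $\|R(\varphi(0),t)\|\le L\|\xi(t)-\varphi(0)\|$ by Lemma \ref{basic}(3). So $\xi(t)-\varphi(0)$ is not $o(t^2)$, which completes (b).
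\end{proof}

\section{An interior-point relaxation method with extrapolation}

The curves of Theorem \ref{curves} are analytic in $\tau=t^{1/\bar p}$, so polynomial extrapolation in $\tau$ is accurate. As $\bar p$ is unknown, the method tries different integers in successive \emph{cycles}. A cycle begins with a restart and lasts until a test fails. We fix a sequence $p_1,p_2,\ldots$ in which every positive integer occurs infinitely often, such as $1,\,1,2,\,1,2,3,\ldots$

\begin{alg}\label{alg1}
Given $x_0\in\R^n$, set $t_0=1$, $k=0$ and $j=0$.
\begin{description}
\item[Step 1 (restart).] Set $j:=j+1$, $p:=p_j$ and $\omega:=1+1/(25p)$. Let $t_{k+1}$ be the largest power of $1/2$ smaller than $t_k$. Find $x_{k+1}$ such that, with $t=t_{k+1}$,
\begin{equation}\label{restart}
\Psi(x_{k+1},t)\le\Psi(x_0,t),\qquad \|R(x_{k+1},t)\|\le t^{10},\qquad H(x_{k+1},t)\succ0 .
\end{equation}
Set $k:=k+1$, $k_0:=k$, $\tau_k:=t_k^{1/p}$ and $\delta:=t_k^7$.
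\item[Step 2 (parameter).] Set $\tau_+=\max\{\tau_k-\delta,\ \tau_k^\omega\}$ and $t_+=\tau_+^p$.
\item[Step 3 (extrapolation).] Let $\I_k=\{\max\{k_0,k-7p+1\},\ldots,k\}$ and
\[
\hat x=\sum_{i\in\I_k}\ell_ix_i,\qquad
\ell_i=\prod_{i'\in\I_k\setminus\{i\}}\frac{\tau_+-\tau_{i'}}{\tau_i-\tau_{i'}} .
\]
\item[Step 4 (Newton step).] If $H(\hat x,t_+)$ is not positive definite, go to Step 1. Otherwise solve $H(\hat x,t_+)d=-R(\hat x,t_+)$ and set $x_+=\hat x+d$. Test whether
\begin{equation}\label{test1}
\|d\|\le t_+^5\qquad\text{and}\qquad\|x_+-x_k\|\le\sqrt{\tau_k}.
\end{equation}
If $k>k_0$ and $\tau_k=\tau_{k-1}^\omega$, test also whether
\begin{equation}\label{test2}
\|x_+-x_k\|\le j\,\|x_k-x_{k-1}\|^\omega .
\end{equation}
If a test fails, go to Step 1.
\item[Step 5 (update).] Set $(x_{k+1},t_{k+1},\tau_{k+1})=(x_+,t_+,\tau_+)$, $\delta:=2(\tau_k-\tau_+)$ and $k:=k+1$. Go to Step 2.
\end{description}
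\end{alg}

The iterates produced by Step 1 are the \emph{restart points}. In cycle $j$ every parameter value is at most $2^{-j}$. No iterate has to be feasible or interior. The tests alone force a cycle that never ends to converge fast, so the main task is to show that such a cycle occurs.

\begin{lem}\label{defined}
If $x_0\notin\E$, finitely many trust-region iterations produce a point satisfying \eqref{restart}.
\end{lem}

\begin{proof}
Apply the trust-region Newton method of Mor\'e and Sorensen \cite{MS} to $\Psi(\cdot,t)$, starting from whichever of $x_k$ and $x_0$ has the smaller value. On a twice continuously differentiable function with a compact level set, this descent method terminates at, or has as a limit point, a stationary point with positive semidefinite Hessian. The level set is compact by Lemma \ref{basic}(4). That Hessian is positive definite by Theorem \ref{curves}(1). Any iterate close enough to this point satisfies \eqref{restart}.
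\end{proof}

\begin{lem}\label{nodes}
In Step 3, let $i_0=\min\I_k$. Then:\\
(1) $\sum_i\ell_i=1$ and $|\ell_i|\le2^{49p^2}$;\\
(2) $t_{i_0}\le t_+^{3/4}$;\\
(3) if $|\I_k|<7p$, then $\tau_{i_0}-\tau_+\le2^{7p}t_{i_0}^7$.\\
Moreover, in a cycle that never ends, $\tau_k\to0$ and $\tau_{k+1}=\tau_k^\omega$ for all large $k$.
\end{lem}

\begin{proof}
Write $\tau_{k+1}=\tau_+$ and $\delta_i=\tau_i-\tau_{i+1}>0$. Within a cycle, $\delta_{i+1}\le2\delta_i$. Hence $\tau_i-\tau_+\le2^{7p}\delta_i$ for $i\in\I_k$. If $e=\min\{i,i'\}$, the corresponding factor of $\ell_i$ has numerator at most $\tau_e-\tau_+$ and denominator at least $\delta_e$ in modulus. This proves the bound in (1); the sum is $1$ because interpolation reproduces constants. For (2), note that $t_{i+1}\ge t_i^\omega$ and $\omega^{7p}\le e^{7/25}<4/3$. In (3) we have $i_0=k_0$, and so $\delta_{i_0}\le t_{i_0}^7$.

In an infinite cycle the gaps cannot double forever. So $\tau_{k+1}=\tau_k^\omega$ infinitely often, and $\tau_k\to0$. If $\tau_{k+1}=\tau_k^\omega\le\tau_k/2$, then $\tau_{k+1}-2\delta_k<0$, and therefore $\tau_{k+2}=\tau_{k+1}^\omega$. The last claim follows by induction.
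\end{proof}

\section{Global convergence}

Let $x_0\notin\E$. Write $z_k=z(x_k,t_k)$, $\lambda_k=-h(x_k)/t_k$ and $s_k=y(x_k,t_k)/t_k$.

\begin{lem}\label{resid}
We have $t_k\to0$, and $R(x_k,t_k)=O(t_k^5)$ along every bounded subsequence of $\{x_k\}$.
\end{lem}

\begin{proof}
The first claim is clear if there are infinitely many cycles, and follows from Lemma \ref{nodes} otherwise. The second holds at restart points by \eqref{restart}. At the other iterates, $R(\hat x,t_+)=-H(\hat x,t_+)d$. Lemma \ref{basic}(3) and \eqref{test1} then give $\|R(x_+,t_+)\|\le2Lt_+^5$.
\end{proof}

The next theorem shows that the method does not jam.

\begin{thm}\label{global}
Every accumulation point $x^*$ of $\{x_k\}$ is of one of two kinds.\\
(1) It is an infeasible stationary point: $v(x^*)>0$ and $\nabla v(x^*)=0$.\\
(2) It is a Fritz John point: it is feasible, and some $(\alpha,\lambda,s)\ne0$ with $\alpha\ge0$ and $s\succeq0$ satisfies
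\[
\alpha\nabla f(x^*)-\nabla h(x^*)\lambda-g'(x^*)^*s=0,\qquad g(x^*)s=0 .
\]
Along a subsequence converging to $x^*$ we have $\nabla_x\Lag(x_k,\lambda_k,s_k)=O(t_k)$. Suppose, in case (2), that the distance from $x$ to the feasible set is at most $\kappa\sqrt{2v(x)}$ for some $\kappa$ and all $x$ near $x^*$. Then $(\lambda_k,s_k)$ is bounded along the subsequence, and $x^*$ is a KKT point.
\end{thm}

\begin{proof}
We work along the subsequence. The estimate for $\nabla_x\Lag$ follows from \eqref{kkt} and Lemma \ref{resid}. Since $y-g_-=O(t)$, Lemma \ref{basic}(2) gives $\nabla v(x_k)=O(t_k)$. So $\nabla v(x^*)=0$. If $x^*$ is feasible, then $z_k\to g(x^*)$. As $z_ks_k=t_kI$, any limit point of $(1,\lambda_k,s_k)/\|(1,\lambda_k,s_k)\|$ satisfies (2).

Assume the error bound. Let $\rho_k=\sqrt{2v(x_k)}$, and let $\bar x_k$ be a feasible point nearest to $x_k$. Taylor's formula and $g(\bar x_k)\succeq0$ give
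\[
\nabla v(x_k)^T(x_k-\bar x_k)
=\|h(x_k)\|^2-\langle g(x_k)_-,\,g(x_k)-g(\bar x_k)\rangle+O(\rho_k^3)
\ge\rho_k^2-O(\rho_k^3).
\]
The left side is $O(t_k\rho_k)$. Hence $\rho_k=O(t_k)$, and the multipliers are bounded by Lemma \ref{basic}(1). It follows that $\alpha>0$.
\end{proof}

The error bound holds, for example, under Robinson's constraint qualification or for affine equalities and scalar inequalities. It plays no role in the rate of convergence.

\begin{thm}\label{bounded}
The restart points are bounded in each of the following cases:\\
(1) $v$ is coercive, as it is when the constraints include upper and lower bounds on all variables;\\
(2) problem \eqref{prob} is convex and has a KKT point;\\
(3) problem \eqref{prob} is convex and has a nonempty bounded solution set.\\
In cases (2) and (3), every accumulation point of $\{x_k\}$ is an optimal solution.
\end{thm}

\begin{proof}
By \eqref{restart} and Lemma \ref{basic}(4), $v$ is bounded on the restart points. This proves (1).

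Let the problem be convex. The envelope \eqref{env} is convex and decreasing in $W$, so $H\succeq t^2I$. Thus $\Psi(\cdot,t)$ has a unique minimizer $\xi=\xi(t)$, and
\begin{equation}\label{strong}
\|x-\xi(t)\|\le t^{-2}\|R(x,t)\|\qquad\text{for all }x.
\end{equation}
By \eqref{restart} and Lemma \ref{resid}, it suffices to show that $\xi$ is bounded on $(0,1]$ and that its limit points as $t\downarrow0$ are optimal.

Let $w=(\lambda,s)$ be the multiplier estimate at $(\xi,t)$, and let $\bar x$ be optimal with value $f^*$. By \eqref{kkt}, $\Lag(\xi,w)=f(\xi)+t\|w\|^2-mt$. Since $\Lag(\cdot,w)$ is convex and $\Lag(\bar x,w)\le f^*$,
\begin{equation}\label{cvx}
f(\xi)-f^*+t\|w\|^2+t(\xi-x_0)^T(\xi-\bar x)\le mt .
\end{equation}
In particular $f(\xi)-f^*+t\|w\|^2\le Ct$ for a constant $C$. Also $2v(\xi)\le t^2\|w\|^2$.

In case (2), a KKT multiplier $\bar w$ gives $f(\xi)-f^*\ge-t\langle\bar w,w\rangle$. Then \eqref{cvx} becomes
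\[
\langle w,w-\bar w\rangle+(\xi-x_0)^T(\xi-\bar x)\le m .
\]
So $\xi$ and $w$ are bounded, $v(\xi)\to0$, and the limit points are optimal.

In case (3), the function $\Gamma=\max\{f-f^*,\sqrt{2v}\}$ is convex and nonnegative, and its zero set is the solution set. Hence $\Gamma$ grows at least linearly at infinity. By \eqref{cvx} and Assumption \ref{ass}(2), $\Gamma(\xi)=O(\sqrt{t(1+\|\xi\|)})$. So $\xi$ is bounded and $\Gamma(\xi)\to0$.
\end{proof}

\section{Local convergence}

We first show that a late cycle with the right integer never fails a test.

\begin{lem}\label{track}
Let $x_0\notin\E$, let $r>\|x_0\|$ be an integer, and let $\bar p$ be as in Theorem \ref{curves}. There is a $\bar j$ such that a cycle with $j\ge\bar j$, $p=\bar p$ and $x_{k_0}\in\B_r$ never ends.
\end{lem}

\begin{proof}
Below, $C$ denotes constants that depend only on the problem, $x_0$ and $r$, and not on $j$ or $k$. Since there are finitely many curves, one constant serves for all of them. All parameter values in the cycle are at most $2^{-\bar j}$, and we increase $\bar j$ finitely many times to make them small enough.

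By \eqref{restart} and Theorem \ref{curves}(2c), one of the curves satisfies $\|x_{k_0}-\xi(t_{k_0})\|\le Mt_{k_0}^8\le t_{k_0}^7$. Let $\varphi(\tau)=\xi(\tau^p)$. Suppose that the cycle has reached iteration $k$ and that
\begin{equation}\label{ind}
\|x_i-\varphi(\tau_i)\|\le t_i^7\qquad(k_0\le i\le k).
\end{equation}
We show that the next step is accepted and preserves \eqref{ind}.

Let $i_0=\min\I_k$. We claim that
\[
\Big\|\sum_{i\in\I_k}\ell_i\varphi(\tau_i)-\varphi(\tau_+)\Big\|\le Ct_{i_0}^7 .
\]
If $|\I_k|=7p$, the remainder formula for Lagrange interpolation, applied to each coordinate, gives the bound $C\tau_{i_0}^{7p}=Ct_{i_0}^7$. If $|\I_k|<7p$, the claim follows from Lemma \ref{nodes}(1),(3) and the Lipschitz continuity of $\varphi$. Combining the claim with \eqref{ind} and Lemma \ref{nodes}(1),(2), we obtain
\begin{equation}\label{pred}
\|\hat x-\xi(t_+)\|\le Ct_+^{21/4}.
\end{equation}

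Theorem \ref{curves}(2a),(2c) give $H(\xi(t_+),t_+)\succeq M^{-1}t_+^2I$. By Lemma \ref{basic}(3) on $\B_{r+1}$, the matrix $H(\hat x,t_+)$ differs from it by at most $Ct_+^{17/4}$. So $H(\hat x,t_+)\succeq(2M)^{-1}t_+^2I$, and the Newton step is taken. The usual estimate for its error gives
\[
\|x_+-\xi(t_+)\|\le\frac{2M}{t_+^2}\cdot\frac{L}{2t_+}\,\|\hat x-\xi(t_+)\|^2\le Ct_+^{15/2}\le t_+^7 .
\]
This is \eqref{ind} for the new point. Moreover $\|d\|\le Ct_+^{21/4}\le t_+^5$.

It remains to check the two tests on $\|x_+-x_k\|$. Since $\nu+1\le7p$, Theorem \ref{curves}(2b) and \eqref{ind} give
\[
\|x_i-\varphi(0)-b\tau_i^\nu\|\le C\tau_i^{\nu+1}\qquad(k_0\le i\le k),
\]
and the same holds for $(x_+,\tau_+)$. Hence
\[
\|x_+-x_k\|\le3\|b\|\tau_k^\nu\le\sqrt{\tau_k}.
\]
If $k>k_0$ and $\tau_k=\tau_{k-1}^\omega$, then $\tau_k/\tau_{k-1}$ is small, and so $\|x_k-x_{k-1}\|\ge\frac12\|b\|\tau_{k-1}^\nu$. Therefore
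\[
\|x_+-x_k\|\le3\|b\|\tau_{k-1}^{\nu\omega}\le C\|x_k-x_{k-1}\|^\omega ,
\]
and \eqref{test2} holds once $\bar j\ge C$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Let Assumption \ref{ass} hold, and let $x_0$ lie outside the null set $\E$. Suppose that the restart points of Algorithm \ref{alg1} are bounded, as in each case of Theorem \ref{bounded}.\\
(1) There are finitely many restarts. After the last one, each iteration evaluates $f$, $h$, $g$ and their first two derivatives at one point, and solves one positive definite linear system of order $n$.\\
(2) The sequence $\{x_k\}$ converges to a point $x^*$, which is a Fritz John point or an infeasible stationary point. Let $p$ be the integer of the last cycle and $\omega=1+1/(25p)$. For all large $k$,
\[
t_{k+1}=t_k^\omega\qquad\text{and}\qquad\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^\omega).
\]
(3) The Newton matrix that produces $x_k$ has condition number $O(t_k^{-2})$, and $x^*$ is the limit of a curve of strict local minimizers of $\Psi(\cdot,t)$.\\
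In particular, $O(\log\log(1/\varepsilon))$ evaluations and linear systems give $\max\{\|x_k-x^*\|,t_k\}\le\varepsilon$ as $\varepsilon\downarrow0$. The constants depend on the problem and on $x_0$.
\end{thm}

\begin{proof}
Choose an integer $r>\|x_0\|$ such that $\B_r$ contains all restart points. If there were infinitely many cycles, one of them would have $p_j=\bar p$ and $j\ge\bar j$. By Lemma \ref{track} it would never end, a contradiction. This proves (1).

Put $\Delta_k=\|x_{k+1}-x_k\|$. In the last cycle, Lemma \ref{nodes} shows that eventually $t_{k+1}=t_k^\omega$ and that test \eqref{test2} is applied at every iteration. So $\Delta_k\le\sqrt{\tau_k}\to0$ and $\Delta_{k+1}\le j\Delta_k^\omega$, with $j$ fixed. Hence $\Delta_{k+1}\le\Delta_k/4$ for large $k$. The sequence therefore converges, and
\[
\tfrac23\Delta_k\le\|x_k-x^*\|\le\tfrac43\Delta_k .
\]
This gives the rate in (2), and Theorem \ref{global} identifies the limit.

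The accepted points $\hat x$ converge to $x^*$ and satisfy $R(\hat x,t_+)=O(t_+^5)$ and $H(\hat x,t_+)\succ0$. Apply Theorem \ref{curves}(2c) and Lemma \ref{basic}(3) on a ball containing $x^*$. They give the bound on the condition number. They also place $\hat x$ within $O(t_+^3)$ of one of finitely many curves, so one of these curves ends at $x^*$. This proves (3). The final count follows from (1), (2) and Lemma \ref{defined}.
\end{proof}

\begin{cor}\label{convex}
Let \eqref{prob} be convex, with analytic data and a nonconstant objective. If it has a KKT point or a nonempty bounded solution set, then for almost every $x_0$ the iterates converge Q-superlinearly to an optimal solution. In the first case, $(\lambda_k,s_k)$ converges R-superlinearly to a Lagrange multiplier. This applies to every semidefinite program with nonconstant objective that has primal and dual solutions with zero gap.
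\end{cor}

\begin{proof}
Combine Theorems \ref{bounded} and \ref{main}. In the first case, the function $w(t)$ in the proof of Theorem \ref{bounded} is bounded and definable. So $w(t)=w^*+O(t^\gamma)$ for some $\gamma>0$. By \eqref{strong} and Lemma \ref{resid}, $x_k-\xi(t_k)=O(t_k^3)$, and hence $(\lambda_k,s_k)=w(t_k)+O(t_k^2)$. By \eqref{kkt}, $w^*$ is a multiplier.
\end{proof}

For polynomial data the order can be made independent of the coefficients.

\begin{cor}
If $f$, $h$ and $g$ are polynomials of degree at most $q$, then Theorem \ref{main} also holds for a constant sequence $p_j\equiv p^*$, where $p^*$ depends only on $n$, $m_e$, $m$ and $q$.
\end{cor}

\begin{proof}
Any integer $p$ that makes all the maps $\xi(\tau^p)$ analytic at $0$ can serve as $\bar p$. The proof of Theorem \ref{main} needs only that this integer occurs infinitely often among the $p_j$.

Project the set $\{(t,x):t>0,\ R(x,t)=0,\ H(x,t)\succ0\}$ onto the plane of $t$ and one coordinate of $x$. The image is semialgebraic. Nondegenerate zeros are isolated, so its fibers over $t$ are countable and its interior is empty. Eliminate quantifiers, treating $x_0$ and the coefficients as parameters. This describes the image by sign conditions on polynomials whose number and degrees are bounded in terms of $n,m_e,m,q$. The product of those that are not identically zero vanishes on the image, since otherwise the image would have an interior point. If $N$ bounds the degree of this product, Puiseux's theorem allows $p^*=N!$.
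\end{proof}

The order can be raised to two without further factorizations, by taking the interpolation nodes close to $\tau_k$.

\begin{alg}\label{alg2}
Run Algorithm \ref{alg1} with $\omega=2$, and with Steps 2 and 3 replaced by the following.
\begin{description}
\item[Step 2$'$.] Set $\tau_+=\tau_k^2$ and $t_+=t_k^2$.
\item[Step 3$'$.] Let $H_k$ be the positive definite matrix, from \eqref{restart} or Step 4, with which $x_k$ was accepted. For $i=1,\ldots,11p$, put $\sigma_i=\tau_k+it_k^5$, and let $u_i$ be the result of $56p$ steps
\[
u:=u-H_k^{-1}R(u,\sigma_i^p)
\]
started at $u=x_k$. Let $\hat x$ be the value at $\tau_+$ of the polynomial of degree less than $11p$ that interpolates the pairs $(\sigma_i,u_i)$.
\end{description}
\end{alg}

\begin{thm}\label{quad}
Theorems \ref{global} and \ref{bounded} hold for Algorithm \ref{alg2}. If Assumption \ref{ass} holds, $x_0\notin\E$ and the restart points are bounded, then there are finitely many restarts, the iterates converge to a point $x^*$, and
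\[
\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2).
\]
After the last restart, each iteration evaluates and factorizes one matrix $H$, and uses $O(p^2)$ evaluations of $R$ and back-substitutions, where $p$ is the integer of the last cycle.
\end{thm}

\begin{proof}
Section 4 used only \eqref{restart}, \eqref{test1} and $t_k\to0$, which still hold. In the proof of Lemma \ref{track}, Steps 2 and 3 served only to deduce \eqref{pred} from \eqref{ind}. We make this deduction for the new steps, writing $t=t_k$.

We have $H_k=H(x',t)$ with $\|x'-x_k\|\le t^5$. By \eqref{ind} and Lemma \ref{basic}(3), $\|H_k^{-1}\|\le2Mt^{-2}$. Also $0\le\sigma_i^p-t\le Ct^5$ and $\|x_k-\varphi(\sigma_i)\|\le Ct^5$. Hence $\|H(u,\sigma_i^p)-H_k\|\le Ct^4$ whenever $u$ is at least as close to $\varphi(\sigma_i)$ as $x_k$ is. So each inner step multiplies the distance to $\varphi(\sigma_i)$ by at most $Ct^2\le t$, and
\[
\|u_i-\varphi(\sigma_i)\|\le Ct^{56p+5}.
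\]
The nodes lie in $(0,2\tau_k]$ and are at least $t^5$ apart. The Lagrange weights at $\tau_+$ are thus at most $t^{-5(11p-1)}$ in modulus, and the interpolation remainder for $\varphi$ is at most $C\tau_k^{11p}=Ct^{11}$. Therefore
\[
\|\hat x-\xi(t_+)\|\le Ct^{p+10}+Ct^{11}\le Ct_+^{11/2},
\]
which implies \eqref{pred}. The rest of the proofs of Lemma \ref{track} and Theorem \ref{main} applies with $\omega=2$.
\end{proof}

\section{Two examples}

Consider first the W\"achter--Biegler problem in the form tested numerically in \cite{LDH}:
\[
\min\ x\qquad\text{s.t.}\qquad x^2-1\ge0,\quad x-2\ge0 .
\]
Assumption \ref{ass} holds. The restart points are bounded below, because $v$ is bounded on them. If $x>\max\{x_0,10\}$ and $t\le1/2$, then $y_i\le t^2/g_i$ for both constraints, and
\[
\frac{R(x,t)}{t}\ge1-t\Big(\frac{2x}{x^2-1}+\frac1{x-2}\Big)>\frac12 .
\]
This contradicts \eqref{restart}, so the restart points are also bounded above. We have $v'(x)=2x^3-x-2<0$ for $|x|<1$, and $v'(x)=x-2<0$ at all other infeasible points. The only Fritz John point is $x=2$. Both algorithms therefore converge to the solution, at the rates proved above, from almost every starting point.

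The second example shows that infinite differentiability cannot replace analyticity, even for convex unconstrained problems in one variable. It adapts the classical argument for the optimality of bisection; compare \cite{ST}.

\begin{pro}
Consider a method that starts at $u_1\in\R$ and chooses each evaluation point $u_{k+1}$ as a Borel function of $u_1$ and of the values of $f$ and all its derivatives at $u_1,\ldots,u_k$. There is a strictly convex $f\in C^\infty(\R)$ with a minimizer $x^*$ such that
\[
\limsup_{k\to\infty}|u_k-x^*|^{1/k}>0\qquad\text{for almost every }u_1 .
\]
\end{pro}

\begin{proof}
Let $U_0=\R$ and $J_0=[0,1]$. Let $f_0\in C^\infty$ vanish on $J_0$ and satisfy $f_0''>0$ elsewhere. Given a sequence of bits $\beta$, let $U_{i+1}$ be the open left or right half of $J_i$, according to $\beta_{i+1}$. Let $J_{i+1}$ be the closed middle third of $U_{i+1}$.

Choose $\chi_i\in C^\infty$, depending only on the first $i+1$ bits, with compact support in $U_i$, such that $\chi_i=0$ on $J_{i+1}$ and $\chi_i''>0$ on the rest of a neighborhood of $J_i$. Scale it down until $\|\chi_i\|_{C^i}\le2^{-i}$ and $f_{i+1}=f_i+\chi_i$ satisfies $f_{i+1}''>0$ off $J_{i+1}$. The limit $f_\beta$ is smooth and strictly convex, and its minimizer $x_\beta$ is the common point of the $J_i$. If $u\notin U_i$, then $|u-x_\beta|\ge6^{-i}$, and the value and all derivatives of $f_\beta$ at $u$ are determined by the first $i$ bits.

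Fix $u_1$ and draw the bits independently and uniformly. Let $N_k$ be the least $i$ such that $u_1,\ldots,u_k\notin U_i$, and let $N_0=0$. This is a stopping time, and the first $N_k$ bits determine $u_{k+1}$. The event $N_{k+1}>N_k+i$ requires $u_{k+1}\in U_{N_k+i}$, which prescribes the next $i$ bits. Its probability is at most $2^{-i}$, so the expectation of $N_k$ is at most $2k$. By Fatou's lemma, $\liminf N_k/k<\infty$ almost surely. Since $|u_k-x_\beta|\ge6^{-N_k}$, the claimed inequality holds almost surely. Fubini's theorem gives one $\beta$ that works for almost every $u_1$.
\end{proof}

\section{Conclusion}

For analytic nonlinear programs, degeneracy does not rule out fast convergence. Under Assumption \ref{ass}, from almost every starting point, and provided that the restart points are bounded, the method converges to a Fritz John point or an infeasible stationary point. The convergence is Q-superlinear with one Newton system per iteration, and Q-quadratic if each factorization is reused a fixed number of times.

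These are asymptotic results in exact arithmetic. We have not bounded the work done before the last restart, the integer $p$ may be very large, and we report no numerical experiments. The exponents were chosen for short proofs, and the tolerances they impose would call for extended precision. We do not know whether a method with one evaluation per iteration can attain an order greater than one that is the same for all analytic problems.

\end{document}
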